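# Optimal Decision Trees in Convex Regression on a Lattice: Exact Rates and a Barrier above Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Goswami asked whether Dyadic CART or the Optimal Regression Tree (ORT) is nearly minimax for multivariate convex regression. We answer this for $[0,1]$-valued convex functions on a lattice of $N=n^d$ points, with $d$ fixed, $n$ a power of two, and Gaussian noise of fixed variance. Let $\gamma_d=4/(d+4)$ for $d\le4$ and $\gamma_d=3/(d+2)$ for $d\ge4$. With polynomial leaves of any fixed degree $r\ge1$ and the best tuning, the worst case mean squared error has exact order $N^{-\gamma_d}$ for Dyadic CART and $(\log N/N)^{\gamma_d}$ for ORT. Thus Dyadic CART attains the minimax rate if and only if $d\le4$, and ORT is slower in every dimension. For $d\ge5$ both miss the minimax rate by a power of $N$, already at a maximum of two affine functions. So does penalized least squares over all rectangular partitions or over sums of trees. For $d\ge4$, the exponent of Dyadic CART and ORT cannot be improved by replacing the polynomials with any other subspace, of any dimension, that contains the affine functions.

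## 1. Introduction

An optimal decision tree minimizes a penalized residual sum of squares over a whole family of recursive partitions. Donoho (1997) introduced the dyadic version, Dyadic CART. Chatterjee and Goswami (2021) extended it to polynomial leaves in every dimension and studied ORT, which may split at any position. Their oracle inequalities give nearly optimal rates for several classes of piecewise polynomial and bounded variation signals. Xu, Ghosh and Tan (2026) prove further optimality results over anisotropic smoothness classes.

Chatterjee and Goswami note that their bounds also cover multivariate isotonic regression and univariate convex regression. They leave open whether either estimator is nearly minimax for *multivariate convex* functions.

Much is known about other estimators for this class. The minimax rate for bounded Lipschitz convex functions is $N^{-4/(d+4)}$. Up to logarithms, the convex least squares estimator attains it for $d\le4$ and has the slower rate $N^{-2/d}$ for $d\ge5$ (Kur, Gao, Guntuboyina and Sen, 2024). Under random design, Kur and Putterman (2022) attain the minimax rate for $d\ge5$, up to logarithms, in polynomial time. Hannah and Dunson (2013) prove consistency of a recursive partitioning method. To our knowledge, the rate of optimal decision trees has not been determined.

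Our contributions are as follows.

- **Exact rates for polynomial leaves.** For each fixed degree $r\ge1$, we find the worst case risk of the best tuned Dyadic CART and ORT up to constant factors (Theorems 2.1 and 2.2). The lower bounds allow the tuning parameter to depend on the data and on the true signal. The answer to the question above is yes for $d\le4$ and no for $d\ge5$.

- **Larger searches do not help.** Penalized least squares over all rectangular partitions, or over sums of overlapping polynomial pieces, has the same rate as ORT. All three are slower than Dyadic CART by a factor of order $(\log N)^{\gamma_d}$.

- **Other leaf models do not help.** Chatterjee and Goswami point out that any subspace can replace the polynomials in their method. For $d\ge4$, we show that no subspace containing the affine functions improves the exponent (Theorem 3.1). For dyadic trees this holds even if each leaf chooses its own subspace from a nested family, for instance its own degree.

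That oblique singularities are expensive for axis aligned methods is an old theme; see Donoho (1999) and Candès (2001). Arya, da Fonseca and Mount (2018) prove lower bounds for a quadtree approximation of convex bodies. Tan, Agarwal and Yu (2022) prove risk lower bounds for honest trees on additive models. Averaging over ridge functions to defeat one fixed subspace goes back at least to Barron (1993). Theorem 3.1 must in addition handle a partition and leaf dimensions that are chosen after the signal is known.

### 1.1. Problem setting and definitions

Let $n\ge2$ be a power of two, $[n]=\{1,\dots,n\}$, $L=[n]^d$ and $N=n^d$. We observe $y=\theta^*+\sigma Z\in\mathbb R^L$, where $Z$ has independent standard Gaussian entries. The risk is $\mathrm{MSE}(\hat\theta,\theta^*)=N^{-1}\mathbb E\|\hat\theta-\theta^*\|^2$, with the Euclidean norm.

Let $\mathcal C$ be the set of restrictions to $L$ of convex functions $f:[1,n]^d\to[0,1]$. It contains the *hinges*
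$$\theta_{w,t}(x)=\frac{(w\cdot x-t)_+}{2dn},\qquad w\in[1,2]^d,\quad t\in[n/2,n].$$
The *diagonal hinge* $\theta^H$ has $w=(1,\dots,1)$ and $t=n/2$. Hinges are 1-Lipschitz as functions of $x/n$.

For fixed $\sigma$, the minimax risk over the 1-Lipschitz members of $\mathcal C$ has order $N^{-4/(d+4)}$. Over all of $\mathcal C$ it is larger by at most a power of $\log N$. These facts follow from display (14) and the entropy bound in Theorem 4.1 of Kur et al. (2024). We use them only to interpret our results.

A *rectangle* is a product of integer intervals in $L$. It is *dyadic* if each side has the form $\{(a-1)2^i+1,\dots,a2^i\}$. We write $\theta_R=\theta\mathbf 1_R$, and $O_V$ for the orthogonal projection onto a subspace $V$.

Set
$$\beta=\beta_d=\begin{cases}4/d,&d\le4,\\ 3/(d-1),&d\ge4,\end{cases}\qquad \gamma=\gamma_d=\frac{\beta}{1+\beta}=\begin{cases}4/(d+4),&d\le4,\\ 3/(d+2),&d\ge4.\end{cases}$$
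We will often use the identity
$$\lambda k=Nk^{-\beta}=N(\lambda/N)^{\gamma}\qquad\text{when }k=(N/\lambda)^{1-\gamma}.\tag{1}$$

Positive constants $c,C$ depend only on $d$, and on the degree $r$ in statements that involve it. They may change from line to line. "For large $n$" means above a threshold that depends only on these parameters and on $\sigma$.

### 1.2. Description of estimators

We consider four families of collections of rectangles.

- $\mathcal P_{\rm rdp}$ consists of the recursive dyadic partitions, obtained from $\{L\}$ by repeatedly halving one cell along one coordinate.
- $\mathcal P_{\rm hier}$ is defined in the same way, with cuts at arbitrary positions.
- $\mathcal P_{\rm all}$ consists of all partitions of $L$ into rectangles.
- $\mathcal P_{\rm sum}$ consists of all nonempty collections of at most $N$ rectangles, which may overlap.

Each family is contained in the next.

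A *leaf space* is a subspace $S\subset\mathbb R^L$ containing the constants. Put $S_R=\{\theta_R:\theta\in S\}$ and $S(\Pi)=\sum_{R\in\Pi}S_R$. For $a\in\{\mathrm{rdp},\mathrm{hier},\mathrm{all},\mathrm{sum}\}$ and $\lambda\ge0$, define
$$\hat\theta^S_{a,\lambda}=O_{S(\hat\Pi)}y,\qquad \hat\Pi\in\operatorname*{argmin}_{\Pi\in\mathcal P_a}\big(\|y-O_{S(\Pi)}y\|^2+\lambda|\Pi|\big).$$
Ties may be broken in any way.

When $S$ is the space $S^{(r)}$ of polynomials of degree at most $r$, we write $\hat\theta^{(r)}_{a,\lambda}$. The first three families then give Dyadic CART, ORT and the fully penalized least squares estimator of Chatterjee and Goswami. The fourth searches over sums of polynomial pieces, and in particular over sums of trees penalized by their total number of leaves.

Sections 2 and 3 state the results, and Section 4 discusses their scope. Section 5 contains the proofs, and Section 6 the auxiliary results.

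## 2. Results for polynomial leaves

**Theorem 2.1 (Upper bounds).** *Fix $d,r\ge1$. There is a constant $A=A(d,r)$ with the following property. Suppose that $a=\mathrm{rdp}$ and $\lambda\ge A\sigma^2$, or that $a\in\{\mathrm{hier},\mathrm{all},\mathrm{sum}\}$ and $\lambda\ge A\sigma^2\log N$. Then*
$$\sup_{\theta^*\in\mathcal C}\mathrm{MSE}(\hat\theta^{(r)}_{a,\lambda},\theta^*)\le C\Big(\frac\lambda N\Big)^{\gamma_d}+C\,\frac{\lambda(\log N)^d}{N}.$$

For fixed $\sigma$ and the smallest permitted $\lambda$, the second term is of lower order. The next theorem shows that the first term is sharp.

**Theorem 2.2 (Lower bounds).** *Fix $d,r\ge1$ and $\sigma>0$. The following hold for large $n$.*

*(a) There is $\theta^*\in\mathcal C$ such that, with probability at least $1/2$,*
$$\min_{\Pi\in\mathcal P_{\rm rdp}}\frac1N\|O_{S^{(r)}(\Pi)}y-\theta^*\|^2\ge c\Big(\frac{\sigma^2}{N}\Big)^{\gamma_d}.$$

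*(b) There is $\theta^*\in\mathcal C$ such that, with probability at least $1/2$, for all $a\in\{\mathrm{hier},\mathrm{all},\mathrm{sum}\}$,*
$$\inf_{\lambda\ge0}\frac1N\|\hat\theta^{(r)}_{a,\lambda}-\theta^*\|^2\ge c\Big(\frac{\sigma^2\log N}{N}\Big)^{\gamma_d}.$$

*When $d\ge4$, both parts hold with $\theta^*=\theta^H$.*

We make three comments on these theorems.

- For $d\le4$, Dyadic CART with $\lambda=A\sigma^2$ is minimax rate optimal over $\mathcal C$ with no logarithmic loss. For $d\ge5$,
$$\frac2d<\frac3{d+2}<\frac4{d+4}.$$
Its worst case risk is then polynomially smaller than that of convex least squares, and polynomially larger than the minimax risk.

- Here is an informal reason for the transition. Mean squared bias $h^4$ at a function with bounded Hessian costs $h^{-d}$ cells of relative side $h$. Mean squared bias $h^3$ at a hinge costs $h^{-(d-1)}$ such cells, placed along the kink. At equal bias, the hinge is more expensive exactly when $d>4$.

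- The oracle bounds of Chatterjee and Goswami improve as the family of partitions grows. Over $\mathcal C$, the best tuned risks favor the smallest family instead. ORT can isolate an extreme observation with $2d$ splits, and the proof of part (b) turns this into a logarithmic loss that no value of $\lambda$ avoids.

## 3. Results for arbitrary leaf spaces

Theorem 2.2 leaves room for degrees that grow with $n$, degrees that vary between leaves, and leaf spaces designed for convex functions. We now treat these together.

A *chain* is a family $\mathcal S$ of leaf spaces that is totally ordered by inclusion. Examples are a single leaf space and the family $\{S^{(r)}:r\ge0\}$. An *$\mathcal S$-model* on a partition $\Pi\in\mathcal P_{\rm all}$ is a subspace
$$V=\bigoplus_{R\in\Pi}V_R,\qquad V_R\in\{S_R:S\in\mathcal S\}.$$
The model is *dyadic* if $\Pi\in\mathcal P_{\rm rdp}$.

**Theorem 3.1 (Lower bounds for arbitrary leaf spaces).** *Fix $d\ge4$ and $\sigma>0$. The following hold for large $n$, with $c$ depending only on $d$.*

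*(a) For every chain $\mathcal S$ there is a hinge $\theta^*$ such that, with probability at least $1/2$, every dyadic $\mathcal S$-model $V$ satisfies*
$$\frac1N\|O_Vy-\theta^*\|^2\ge c\Big(\frac{\sigma^2}N\Big)^{3/(d+2)}.$$
*The same lower bound holds for $\mathrm{MSE}(O_Vy,\theta^*)$ if $V$ is any $\mathcal S$-model, dyadic or not, that is chosen independently of $Z$.*

*(b) For every leaf space $S\supset S^{(1)}$ there is a hinge $\theta^*$ such that, with probability at least $1/2$, for $a\in\{\mathrm{hier},\mathrm{all}\}$,*
$$\inf_{\lambda\ge0}\frac1N\|\hat\theta^S_{a,\lambda}-\theta^*\|^2\ge\frac{c}{\sqrt{\log N}}\Big(\frac{\sigma^2}N\Big)^{3/(d+2)}.$$

**Remark 3.2.** The leaf spaces may depend on $n$ and $\sigma$, and their dimensions are unrestricted. The hinge must depend on them, since a leaf space can contain any given hinge.

## 4. Discussion

### 4.1. Intrinsic dimension

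Suppose that $\theta^*\in\mathcal C$ depends on only $s\ge1$ coordinates. Apply Proposition 5.1 below in dimension $s$, with $\lambda/n^{d-s}$ in place of $\lambda$, and extend the approximation constantly along the other coordinates. This gives the bound of Theorem 2.1 at $\theta^*$ with $\gamma_s$ in place of $\gamma_d$, under the same tuning.

### 4.2. Scope of the lower bounds

The lower bounds do not cover oblique splits, selection among non-nested spaces within a leaf, or averages of separately fitted trees. For non-dyadic partitions, they cover penalized least squares and selection that is independent of the noise. They do not cover other selection rules, such as greedy CART without sample splitting. We have not treated random designs.

## 5. Proofs

### 5.1. Proof of Theorem 2.1

The main step is an approximation bound.

**Proposition 5.1.** *For every $\theta^*\in\mathcal C$ and $\lambda>0$, there are $\Pi\in\mathcal P_{\rm rdp}$ and $\theta\in S^{(1)}(\Pi)$ with*
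$$\|\theta-\theta^*\|^2+\lambda|\Pi|\le CN(\lambda/N)^\gamma+C\lambda(\log N)^d.$$

We split cells until their error is small, following Birman and Solomjak (1967). Near the boundary we use a geometric grid, as in the entropy bounds of Guntuboyina and Sen (2013). The next lemma reduces the count of splits to a question about single lines. Let $f$ be a convex function representing $\theta^*$.

**Lemma 5.2.** *Let $R$ be a rectangle with side lengths $s_1,\dots,s_d$, and suppose that $E=\{j:s_j\ge2\}$ is nonempty. Let $x\in R$ satisfy $x\pm ds_je_j\in[1,n]^d$ for $j\in E$, and put*
$$\Delta_j(x)=f(x+ds_je_j)-2f(x)+f(x-ds_je_j).$$
*Then some affine function $g$ satisfies $0\le f-g\le\max_{j\in E}\Delta_j(x)$ on $R$.*

*Proof.* The cross-polytope with vertices $x\pm ds_je_j$, $j\in E$, contains $R$ and has $x$ in its relative interior. Let $g$ support $f$ at $x$ on this polytope. There $f-g$ is nonnegative and convex, so its maximum is at a vertex. Its values at $x\pm ds_je_j$ add up to $\Delta_j(x)$. ∎

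*Proof of Proposition 5.1.*

**Step 1: the boundary.** Starting from $[n]$, halve every interval $I$ unless it is a singleton or lies at distance at least $(d+1)|I|$ from both $1$ and $n$. At most $2(d+1)$ intervals of each length are halved. The resulting partition $\mathcal W$ therefore has at most $4(d+1)$ intervals of each length. The product partition $\mathcal W^d$ belongs to $\mathcal P_{\rm rdp}$ and satisfies
$$|\mathcal W^d|\le C(\log N)^d,\qquad \sum_{B\in\mathcal W^d}|B|^{1-\gamma}=\Big(\sum_{I\in\mathcal W}|I|^{1-\gamma}\Big)^d\le CN^{1-\gamma}.\tag{2}$$

Fix $B=\prod_jI_j\in\mathcal W^d$, and write $n_j=|I_j|$ and $\tau=\lambda/|B|$. For $h=1,\frac12,\frac14,\dots$, the *cells of level $h$* are the dyadic rectangles in $B$ with sides $s_j=\max(1,hn_j)$. Their number is
$$K_h=\prod_j\min(1/h,n_j)\le h^{-d}.$$

Call a cell $R$ *bad* if the squared distance from $\theta^*_R$ to $S^{(1)}_R$ exceeds $\lambda$. Singletons are not bad. We claim that the number $Y$ of bad cells, over all levels, satisfies
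$$Y\le C\tau^{\gamma-1}.\tag{3}$$

Assume (3). Start from $B$ and repeatedly replace each bad cell by its subcells of the next level. This ends with at most $1+2^dY$ cells, each with squared error at most $\lambda$. The error plus penalty on $B$ is thus at most $C\lambda+C\lambda^\gamma|B|^{1-\gamma}$. Summing over $B$ with (2) proves the proposition.

It remains to prove (3). Until the cells are singletons, $K_h$ at least doubles from one level to the next. So the levels with $K_h\le\tau^{\gamma-1}$ contain at most $2\tau^{\gamma-1}$ bad cells. Call the other levels *fine*.

**Step 2: one line.** By Lemma 5.2, *every* point $x$ of a bad cell of level $h$ has a coordinate $j$ with
$$hn_j\ge2\quad\text{and}\quad\Delta_j(x)>\sqrt{\tau K_h}.\tag{4}$$

Fix $j$ with $n_j\ge2$, and a lattice line through $B$ in direction $j$. Let $\phi:[1,n]\to[0,1]$ be the restriction of $f$ to this line. Let $\nu$ be the measure $n_j\phi''$ restricted to $[\min I_j-dn_j,\ \max I_j+dn_j]$. This interval is at distance at least $n_j$ from $1$ and $n$. The one-sided derivatives of $\phi$ on it are therefore at most $1/n_j$ in absolute value, and $\nu(\mathbb R)\le2$.

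For $s=hn_j\ge2$ and $x\in B$ on the line,
$$\Delta_j(x)=\int(ds-|u-x_j|)_+\,\phi''(\mathrm du)\le dh\,\nu([x_j-ds,\ x_j+ds]).$$
Call an interval $J=((i-1)s,is]$, $i\in\mathbb Z$, *heavy* if
$$\nu(J)>t_h:=\frac{\sqrt{\tau K_h}}{d(2d+1)h}.$$
Let $H_h$ be the number of heavy intervals of level $h$, with $H_h=0$ when $hn_j<2$. If (4) holds, then the interval containing $x_j$, or one of its $d$ neighbors on either side, is heavy. So (4) holds for at most $(2d+1)hn_jH_h$ points of the line.

Every heavy interval contains a minimal heavy interval, and the minimal ones are disjoint. Since $t_{2h}\le t_h/2$, the thresholds of all heavy intervals containing a given minimal interval $J$ add up to at most $2\nu(J)$. Hence
$$\sum_ht_hH_h\le4.\tag{5}$$

**Step 3: comparing weights.** We claim that every fine level with $H_h>0$ satisfies
$$h^2\sqrt{K_h}\le C\tau^{\gamma-1/2}.\tag{6}$$

If $d\le4$, the bounds $h\le K_h^{-1/d}$ and $K_h>\tau^{\gamma-1}$ give
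$$h^2\sqrt{K_h}\le K_h^{1/2-2/d}\le\tau^{(\gamma-1)(1/2-2/d)}=\tau^{\gamma-1/2}.$$

If $d\ge4$, the bounds $K_h\le h^{-d}$ and $t_h<2$ give
$$h^2\sqrt{K_h}\le\min\big(h^{2-d/2},\ Ch^3\tau^{-1/2}\big).$$
Use the first term when $h\ge\tau^{1/(d+2)}$ and the second otherwise. This proves (6).

By (6), $hK_h\le C\tau^{\gamma-1}t_h$ at these levels. A cell of level $h$ has $|B|/K_h$ points, and there are $|B|/n_j$ lines in direction $j$. The number of bad cells at fine levels is therefore at most
$$\sum_{j:\,n_j\ge2}\frac{n_j}{|B|}\sum_{\text{lines in direction }j}\ \sum_{h\text{ fine}}(2d+1)hK_hH_h\le C\tau^{\gamma-1},$$
where we used (5). This proves (3). ∎

*Proof of Theorem 2.1.* Apply Theorem 6.1 to the spaces $S^{(r)}(\Pi)$, whose dimensions are at most $\binom{r+d}{d}|\Pi|$. By Lemma 6.2, we may use the weights $|\Pi|\log(8d)$ for $a=\mathrm{rdp}$ and $|\Pi|\log(2N^2)$ otherwise. For large enough $A$, the penalty $\lambda|\Pi|$ meets the condition of that theorem. Proposition 5.1 bounds the resulting minimum. ∎

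That a penalty of order $\sigma^2$ per leaf suffices for dyadic trees is known; see Birgé and Massart (2001) and Akakpo (2012).

### 5.2. Proof of Theorem 2.2

We show first that few rectangles force a large bias, and then that many rectangles force a large error through the noise.

**Proposition 5.3.** *Let $n$ be large and $k\ge1$. Let $\mathcal G_k$ be the union of the spaces $S^{(r)}(\Pi)$ over $\Pi\in\mathcal P_{\rm sum}$ with $|\Pi|\le k$.*

*(i) If $d\ge2$ and $k\le cn^{d-1}$, then $\|g-\theta^H\|^2\ge cNk^{-3/(d-1)}$ for all $g\in\mathcal G_k$.*

*(ii) If $k\le cN$, there is $\theta\in\mathcal C$ such that $\|g-\theta\|^2\ge cNk^{-4/d}$ for all $g\in\mathcal G_k$.*

*Proof.* Put $q=r+2$. Take integers $b,J\ge1$ such that $p:=(q+1)b\le n/32$ and $(J-1)dp\le n/4$. With $s(x)=x_1+\dots+x_d$, define
$$\theta(x)=\frac1{2dnJ}\sum_{i=0}^{J-1}(s(x)-t_i)_+,\qquad t_i=\frac n2-idp\in\Big[\frac n4,\frac n2\Big].$$
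Then $\theta\in\mathcal C$, and $\theta=\theta^H$ when $J=1$.

**Marked cubes.** Choose $u_0\in[p]$ with $u_0+d-1\equiv n/2-b\pmod p$. Consider the disjoint cubes
$$U=u+\{0,\dots,p-1\}^d,\qquad u=(u_0,1,\dots,1)+pz,\quad z\in\mathbb Z_{\ge0}^d.$$
Call $U$ *marked* if $s(u)=t_i-b$ for some $i$. Marked cubes lie in $L$. For each $i$, the condition says that $z_1+\dots+z_d$ equals a given integer, which is at least $(n/4-2p-d)/p\ge n/(8p)$. So the number of marked cubes is
$$K\ge cJ(n/b)^{d-1}.$$

**A test on each marked cube.** Let $\nabla_jg(x)=g(x+be_j)-g(x)$ and $\mathcal D=\prod_{j=1}^d\nabla_j^q$. The *base points* of a marked cube are the points $x\in u+\{0,\dots,\lfloor b/(2d)\rfloor\}^d$. There are at least $(b/(2d))^d$ of them. The value $\mathcal Dg(x)$ depends on the stencil $x+b\{0,\dots,q\}^d$. These stencils lie in $U$ and are pairwise disjoint.

At a base point, $b/2\le t_i-s(x)\le b$. On its stencil, $s$ takes values in $[t_i-b,\ t_i+qdb]$. All terms of $\theta$ except the $i$-th are therefore affine there, and $\mathcal D$ annihilates them.

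For the $i$-th term, write $(s-t_i)_+=(s-t_i)+(t_i-s)_+$. The first summand is affine, and the second vanishes at every stencil point except $x$. Hence
$$|\mathcal D\theta(x)|=\frac{t_i-s(x)}{2dnJ}\ge\frac b{4dnJ}.\tag{7}$$

**Each rectangle affects few tests.** Let $g\in S^{(r)}_R$. Suppose that, for some $j$, the $j$-th side of $U$ is contained in or disjoint from the $j$-th side of $R$. Then $g$ is a polynomial of degree at most $r$ on every line of $U$ in direction $j$. So $\mathcal Dg=0$ at the base points of $U$.

In each coordinate, at most two intervals of the grid fail this condition. Thus at most $2^d$ cubes fail it in every coordinate.

Now let $g\in\mathcal G_k$ and suppose that $K\ge2^{d+1}k$. Then $\mathcal Dg$ vanishes at all base points of at least $K/2$ marked cubes. The absolute values of the coefficients of $\mathcal D$ add up to $2^{qd}$. By (7), each corresponding stencil contains a point where $|g-\theta|\ge cb/(nJ)$. It follows that
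$$\|g-\theta\|^2\ge cKb^d\Big(\frac b{nJ}\Big)^2\ge\frac{cN}J\Big(\frac bn\Big)^3.$$

For (i), take $J=1$ and $b=\lfloor c'nk^{-1/(d-1)}\rfloor$. For (ii), take $b=\lfloor c'nk^{-1/d}\rfloor$ and $J=1+\lfloor n/(4dp)\rfloor$, which has order $n/b$. In both cases a small $c'$ ensures $p\le n/32$ and $K\ge2^{d+1}k$, and the assumed bound on $k$ ensures $b\ge1$. ∎

**Lemma 5.4.** *Let $\mathcal S$ be a chain. With probability at least $2/3$, every dyadic $\mathcal S$-model $V$ satisfies $\|O_VZ\|^2\ge\varepsilon\dim V$, where $\varepsilon=e^{-1}(32d)^{-2}$.*

*Proof.* A model is determined by its partition and the positive integers $\dim V_R$. By Lemma 6.2, the number of dyadic models of dimension $D$ is at most
$$\sum_{k=1}^D(4d)^k\binom{D-1}{k-1}\le(8d)^D.$$
Each violates the inequality with probability at most $(e\varepsilon)^{D/2}=(32d)^{-D}$. A union bound gives failure probability at most $\sum_{D\ge1}4^{-D}=1/3$. ∎

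The larger families have too many members for this union bound. For them we use the optimality of $\hat\Pi$. Put
$$\lambda_0=\sigma^2\log N,\qquad k_0=(N/\lambda_0)^{1-\gamma}.$$

**Lemma 5.5.** *Let $S\supset S^{(1)}$ be a leaf space and let $\theta^*\in\mathcal C$. There are $C_1\ge1$ and $c>0$, depending only on $d$, such that for large $n$ the following holds with probability at least $3/4$. For all $a\in\{\mathrm{hier},\mathrm{all},\mathrm{sum}\}$ and $\lambda\ge0$,*
$$|\hat\Pi|\ge C_1k_0\quad\Longrightarrow\quad\|\hat\theta^S_{a,\lambda}-\theta^*\|^2\ge c\lambda_0k_0.$$

*Proof.* By Proposition 5.1 and (1), there are deterministic $\Pi_0\in\mathcal P_{\rm rdp}$ and $\theta_0\in S^{(1)}(\Pi_0)$ with
$$\|\theta_0-\theta^*\|^2+\lambda_0|\Pi_0|\le C_0\lambda_0k_0,$$
where $C_0\ge1$ depends only on $d$. Write $\rho_\Pi=\theta^*-O_{S(\Pi)}\theta^*$. Consider the following events.

1. $|\langle Z,\rho_\Pi\rangle|\le\sqrt{6|\Pi|\log N}\,\|\rho_\Pi\|$ for all $\Pi\in\mathcal P_{\rm sum}$.
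2. $|\langle Z,\theta^*-\theta_0\rangle|\le\sqrt{\log N}\,\|\theta^*-\theta_0\|$.
3. At least $N/4$ of the $Z_x^2$ exceed $1$, and at least $N^{1-\gamma/2}$ of them exceed $\frac\gamma2\log N$.

The first fails with probability at most $\sum_{k\ge1}2N^{2k}N^{-3k}$, and the second with probability at most $2N^{-1/2}$. The third has probability tending to one by Chebyshev's inequality, because
$$\mathbb P(Z_x^2>1)>0.3,\qquad \mathbb P\big(Z_x^2>\tfrac\gamma2\log N\big)\ge\frac{cN^{-\gamma/4}}{\sqrt{\log N}}.$$
We work on the intersection of the three events.

Write $\hat\theta$ for the estimator, $k=|\hat\Pi|$ and $\ell=\|\hat\theta-\theta^*\|$. We bound $G=\sigma^2\|Z\|^2-\|y-\hat\theta\|^2$ from both sides. Since $\ell^2=\|\rho_{\hat\Pi}\|^2+\sigma^2\|O_{S(\hat\Pi)}Z\|^2$, event 1 gives
$$G=\sigma^2\|O_{S(\hat\Pi)}Z\|^2-\|\rho_{\hat\Pi}\|^2-2\sigma\langle Z,\rho_{\hat\Pi}\rangle\le\ell^2+2\ell\sqrt{6\lambda_0k}.\tag{8}$$

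Suppose that $k\ge C_1k_0$, with $C_1\ge2C_0$. Let $T$ consist of the $\lfloor k/(4d)\rfloor$ points with the largest $Z_x^2$. For large $n$ we have $k/(8d)\le|T|\le N/4$.

Refine $\Pi_0$ so that each point of $T$ becomes a cell. This takes at most $2d$ splits per point, so the result is a partition $\Pi_1\in\mathcal P_{\rm hier}$ with $|\Pi_1|\le C_0k_0+k/2\le k$. The array equal to $y$ on $T$ and to $\theta_0$ elsewhere lies in $S(\Pi_1)$. Whatever the value of $\lambda\ge0$, optimality of $\hat\Pi$ gives
$$\|y-\hat\theta\|^2\le\|y-\theta_0\|^2-\sum_{x\in T}(y-\theta_0)_x^2.$$

By event 2, $\|y-\theta_0\|^2\le\sigma^2\|Z\|^2+\lambda_0+2\|\theta^*-\theta_0\|^2$. Also $(y-\theta_0)_x^2\ge\frac12\sigma^2Z_x^2-(\theta^*-\theta_0)_x^2$. Therefore
$$G\ge\frac{\sigma^2}2\sum_{x\in T}Z_x^2-4C_0\lambda_0k_0.\tag{9}$$

If $k\le N^{1-\gamma/2}$, then event 3 and (9) give $G\ge\frac\gamma{32d}\lambda_0k-4C_0\lambda_0k_0$. This is at least $c\lambda_0k$ once $C_1$ is large enough. By (8), $\ell^2\ge c\lambda_0k\ge c\lambda_0k_0$.

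If $k>N^{1-\gamma/2}$, then $k_0(\log N)^2=o(k)$. Event 3 and (9) give $G\ge c\sigma^2k$ for large $n$. By (8), $\ell^2\ge c\sigma^2k/\log N\ge\lambda_0k_0$ for large $n$. ∎

*Proof of Theorem 2.2.* We use Proposition 5.3(i) when $d\ge4$ and Proposition 5.3(ii) when $d\le3$. The values of $k$ below are $O(N^{1-\gamma})$. This is $o(N)$, and it is $o(n^{d-1})$ when $d\ge4$, so the proposition applies.

(a) Take $k=(N/\sigma^2)^{1-\gamma}$ and the corresponding signal $\theta^*$. For any subspace $V$,
$$\|O_Vy-\theta^*\|^2=\|O_V\theta^*-\theta^*\|^2+\sigma^2\|O_VZ\|^2.\tag{10}$$
Let $V=S^{(r)}(\Pi)$ with $\Pi\in\mathcal P_{\rm rdp}$. If $\dim V\le k$, then $|\Pi|\le k$ and the first term is at least $cNk^{-\beta}$. Otherwise the second term is at least $\varepsilon\sigma^2k$, on the event of Lemma 5.4 for the chain $\{S^{(r)}\}$. Now use (1).

(b) Take $k=C_1k_0$ and the corresponding signal. If $|\hat\Pi|\le k$, the squared error is at least $cNk_0^{-\beta}$. Otherwise it is at least $c\lambda_0k_0$ on the event of Lemma 5.5. Again use (1). ∎

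### 5.3. Proof of Theorem 3.1

The following result replaces Proposition 5.3. Its constants depend only on $d$.

**Proposition 5.6.** *Let $d\ge2$ and $1\le k\le cn^{d-1}$. For every chain $\mathcal S$ there is a hinge $\theta$ such that*
$$\|g-\theta\|^2\ge cNk^{-3/(d-1)}$$
*for every $\mathcal S$-model $V$ with $\dim V\le k$ and every $g\in V$.*

Finite differences no longer annihilate the leaf spaces. Instead we choose the hinge at random and show that its differences are nearly orthogonal to any fixed vector.

Let $b$ be a power of two with $8d\le b\le n/4$, and let $q=d+2$. Let $w$ and $t$ be independent and uniform on $[1,2]^d$ and $[n/2,n]$. Define
$$\psi(z)=\sum_{m=0}^q(-1)^{q-m}\binom qm(z+m)_+,\qquad v_j(x)=\psi\Big(\frac{w\cdot x-t}{bw_j}\Big).$$
The function $\psi$ is supported on $[-q,0]$, and $|\psi(z)|=|z|$ on $[-1,0]$. With $\nabla_j$ the difference of step $b$ as before,
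$$\nabla_j^q\theta_{w,t}=\frac{bw_j}{2dn}\,v_j\tag{11}$$
wherever the left side is defined.

**Lemma 5.7.** *For all $u\in\mathbb R^L$ and $j\in[d]$, we have $\mathbb E\langle v_j,u\rangle^2\le Cb^{d+1}n^{-1}\|u\|^2$.*

*Proof.* Since $\psi''$ is a $q$-th difference of a point mass, the Fourier transform of $\psi$ satisfies
$$|\hat\psi(\omega)|=\frac{|e^{i\omega}-1|^q}{\omega^2}\le C\min(|\omega|^d,|\omega|^{-2}).$$
Put $\hat u(\xi)=\sum_xu(x)e^{-i\xi\cdot x}$. As a function of $t\in\mathbb R$, the quantity $\langle v_j,u\rangle$ has a Fourier transform of modulus $bw_j|\hat\psi(bw_j\omega)|\,|\hat u(\omega w)|$. The density of $t$ is at most $2/n$, so Plancherel's theorem gives
$$\mathbb E\langle v_j,u\rangle^2\le\frac{Cb^2}n\int_{\mathbb R}\min(|b\omega|^{2d},|b\omega|^{-4})\ \mathbb E|\hat u(\omega w)|^2\,\mathrm d\omega.$$

The point $\omega w$ is uniform on a cube of side $|\omega|$. By periodicity of $\hat u$ and Parseval's identity,
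$$\mathbb E|\hat u(\omega w)|^2\le|\omega|^{-d}(2\pi+|\omega|)^d\|u\|^2\le C(1+|\omega|^{-d})\|u\|^2.$$
After the substitution $\omega'=b\omega$, the integral is at most $Cb^{d-1}\|u\|^2$. ∎

*Proof of Proposition 5.6.*

**Step 1: a measure near the kink.** Let $\Sigma=\{z\in\mathbb R^d:b/2\le t-w\cdot z\le b\}$. Define a measure on $L$ by
$$\mu(x)=\operatorname{vol}\big(\Sigma\cap(x+(-1,0]^d)\big).$$
For a rectangle $Q$ with longest side $\ell(Q)$, put $\kappa(Q)=|Q|/(b^{d-1}\ell(Q))$. We record four facts.

- **(M1)** $\mu(L)\ge c_0bn^{d-1}$ for some $c_0=c_0(d)>0$. Indeed, the part of $\Sigma$ in the positive orthant lies in $(0,n]^d$, and its volume is $\big((t-b/2)^d-(t-b)^d\big)/\big(d!\prod_jw_j\big)$.
- **(M2)** $\mathbb E\mu(x)\le b/n$, by averaging over $t$.
- **(M3)** $\mu(Q)\le b^d\kappa(Q)$, since an axis parallel line meets $\Sigma$ in length at most $b$.
- **(M4)** $\mu(x)\le64v_j(x)^2$ for every $j$. Indeed $\mu(x)\le1$, and $\mu(x)>0$ implies $b/4\le b/2-2d\le t-w\cdot x\le b$, so that $|v_j(x)|\ge1/8$.

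**Step 2: large dyadic rectangles.** Fix $\delta\in(0,1)$, to be chosen below. Call a dyadic rectangle $Q$ *large* if $\kappa(Q)>1/\delta$.

For such $Q$, write $\ell(Q)=2^ib$. From $|Q|\le\ell(Q)^d$ we get $2^{i(d-1)}>1/\delta$, and in particular $i\ge1$. Every side of $Q$ is at least $|Q|/\ell(Q)^{d-1}\ge2^{-(d-2)i}b$. So for each $i$ there are at most $(di)^d$ possible vectors of side lengths. Dyadic rectangles with the same side lengths are disjoint. Hence
$$\sum_{Q\text{ large}}b^d\kappa(Q)=\sum_{Q\text{ large}}\frac{b|Q|}{\ell(Q)}\le N\eta(\delta),\qquad \eta(\delta):=\sum_{i:\ 2^{i(d-1)}>1/\delta}(di)^d2^{-i}.\tag{12}$$
Note that $\eta(\delta)\to0$ as $\delta\to0$.

**Step 3: choosing the hinge.** For each large $Q$ we define the following deterministic objects.

Let $M_Q$ be the largest of the spaces $S_Q$, $S\in\mathcal S$, of dimension less than $\delta\kappa(Q)$. If there is none, let $M_Q=\{0\}$. Since $\mathcal S$ is a chain, $M_Q$ contains every such space.

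Let $j=j(Q)$ be a longest direction of $Q$, and let $Q^\circ=\{x\in Q:x+qbe_j\in Q\}$. Then $|Q\setminus Q^\circ|\le qb^d\kappa(Q)$. Let $T_Qg$ equal $\nabla_j^qg$ on $Q^\circ$ and zero elsewhere. It depends only on $g_Q$, and $\|T_Qg\|\le2^q\|g_Q\|$. Put $W_Q=T_QM_Q$.

Now consider the random variable
$$X_Q=\mu(Q\setminus Q^\circ)+64\,\|O_{W_Q}v_{j(Q)}\|^2.$$
Apply (M2) to the first term, and Lemma 5.7 to an orthonormal basis of $W_Q$ in the second. Since $\dim W_Q\le\kappa(Q)$, we get $\mathbb EX_Q\le C(b/n)\,b^d\kappa(Q)$, with $C$ independent of $\delta$. By (12),
$$\mathbb E\sum_{Q\text{ large}}X_Q\le C\eta(\delta)\,bn^{d-1}.$$

Choose $\delta=\delta(d)$ so that $C\eta(\delta)\le c_0/4$. By (M1), some $(w,t)$ satisfies
$$\sum_{Q\text{ large}}X_Q\le\mu(L)/4.\tag{13}$$
Fix this pair and put $\theta=\theta_{w,t}$. It has been chosen without reference to any partition.

**Step 4: a bound on each dyadic rectangle.** Let $V$ be an $\mathcal S$-model on $\Pi$, and let $g\in V$. Let $R\in\Pi$, with $V_R=S_R$, and let $Q\subset R$ be dyadic. Then $g_Q\in S_Q$ and $1\le\dim S_Q\le\dim V_R$.

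If $\dim S_Q\ge\delta\kappa(Q)$, then (M3) gives
$$\mu(Q)\le\delta^{-1}b^d\dim V_R.\tag{14}$$

Otherwise $Q$ is large and $g_Q\in M_Q$, so $T_Qg\in W_Q$. All members of $W_Q$ are supported on $Q^\circ$. With $j=j(Q)$, it follows from (11) and (M4) that
$$4^q\|\theta_Q-g_Q\|^2\ge\Big(\frac b{2dn}\Big)^2\Big(\sum_{x\in Q^\circ}v_j(x)^2-\|O_{W_Q}v_j\|^2\Big)\ge\Big(\frac b{2dn}\Big)^2\,\frac{\mu(Q)-X_Q}{64}.$$
In this case, therefore,
$$\mu(Q)\le X_Q+C(n/b)^2\|\theta_Q-g_Q\|^2.\tag{15}$$

**Step 5: summation.** By Lemma 6.3, each $R\in\Pi$ contains at most $C$ disjoint dyadic rectangles that together carry at least half of $\mu(R)$. Sum (14) or (15), as applicable, over all these rectangles. They are pairwise disjoint, so (13) gives
$$\frac{\mu(L)}2\le\frac{\mu(L)}4+C(n/b)^2\|\theta-g\|^2+Cb^d\dim V.$$
By (M1), there is $C_2=C_2(d)$ such that
$$bn^{d-1}\le C_2\big((n/b)^2\|\theta-g\|^2+b^d\dim V\big).$$

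Finally, take $b$ to be the largest power of two with $b\le n/4$ and $(n/b)^{d-1}\ge2C_2k$. Then $b\ge cnk^{-1/(d-1)}$, and the assumed bound on $k$ ensures $b\ge8d$. When $\dim V\le k$, the last display gives
$$\|\theta-g\|^2\ge\frac{N}{2C_2}\Big(\frac bn\Big)^3\ge cNk^{-3/(d-1)}.\qquad∎$$

*Proof of Theorem 3.1.* Here $\beta=3/(d-1)$ and $\gamma=3/(d+2)$. Both values of $k$ below are $o(n^{d-1})$.

(a) Apply Proposition 5.6 with $k=(N/\sigma^2)^{1-\gamma}$, and use (10). If $\dim V\le k$, the first term is at least $cNk^{-\beta}$. If $\dim V>k$ and $V$ is dyadic, the second term is at least $\varepsilon\sigma^2k$ on the event of Lemma 5.4. If $\dim V>k$ and $V$ is independent of $Z$, the second term has conditional mean $\sigma^2\dim V>\sigma^2k$. Both assertions follow from (1).

(b) Apply Proposition 5.6 to the chain $\{S\}$ with $k=3C_1k_0\log N$.

There are at most $2N^{2C_1k_0}$ partitions with at most $C_1k_0$ cells. For each of them with $D=\dim S(\Pi)>k$, Lemma 6.2 gives
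$$\mathbb P\big(\|O_{S(\Pi)}Z\|^2\le e^{-3}D\big)\le e^{-D}\le N^{-3C_1k_0}.$$
For large $n$, with probability at least $1/2$, none of these events occurs and the conclusion of Lemma 5.5 holds. There are then three cases.

- If $|\hat\Pi|\ge C_1k_0$, the squared error is at least $c\lambda_0k_0$.
- If $|\hat\Pi|<C_1k_0$ and $\dim S(\hat\Pi)>k$, it is at least $e^{-3}\sigma^2k\ge c\lambda_0k_0$.
- If $\dim S(\hat\Pi)\le k$, it is at least $cNk^{-\beta}\ge c\lambda_0k_0(\log N)^{-\beta}$.

By (1), the squared error is in every case at least $cN(\sigma^2/N)^\gamma(\log N)^{\gamma-\beta}$. For $d\ge4$ we have $\beta-\gamma=9/((d-1)(d+2))\le1/2$. ∎

## 6. Auxiliary results

**Theorem 6.1** (Birgé and Massart, 2001; see Massart, 2007, Theorem 4.2). *Let $(V_m)$ be a finite family of subspaces of $\mathbb R^L$, with weights $x_m\ge0$ such that $\sum_me^{-x_m}\le1$. Suppose that*
$$\operatorname{pen}(m)\ge2\sigma^2\big(\sqrt{\dim V_m}+\sqrt{2x_m}\big)^2.$$
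*If $\hat m$ minimizes $\|y-O_{V_m}y\|^2+\operatorname{pen}(m)$, then, for an absolute constant $C$,*
$$\mathbb E\|O_{V_{\hat m}}y-\theta^*\|^2\le C\Big(\min_m\big[\|O_{V_m}\theta^*-\theta^*\|^2+\operatorname{pen}(m)\big]+\sigma^2\Big).$$

**Lemma 6.2.** *There are at most $(4d)^k$ recursive dyadic partitions with $k$ cells, and at most $N^{2k}$ collections of $k$ rectangles. For $0<\varepsilon<1$, we have $\mathbb P(\chi^2_D\le\varepsilon D)\le(e\varepsilon)^{D/2}$.*

*Proof.* A recursive dyadic partition with $k$ cells is specified by a binary tree with $k$ leaves and a coordinate at each internal node. There are at most $4^k$ such trees. There are at most $N^2$ rectangles. The last bound is Markov's inequality for $\exp(-s\chi_D^2)$ with $s=(1/\varepsilon-1)/2$. ∎

**Lemma 6.3.** *Let $d\ge2$, let $\Sigma\subset\mathbb R^d$ be convex, and put $\mu(x)=\operatorname{vol}\big(\Sigma\cap(x+(-1,0]^d)\big)$. Every rectangle $R$ contains a family of at most $(8d^2+2)^d$ disjoint dyadic rectangles of total measure at least $\mu(R)/2$.*

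*Proof.* The set $K=\Sigma\cap(R+(-1,0]^d)$ is convex and has volume $\mu(R)$, which we may assume is positive. Let $h_j$ be the length of its projection on axis $j$. Over any section perpendicular to that axis, the closure of $K$ contains two cones of total height $h_j$. So each such section has $(d-1)$-dimensional volume at most $d\mu(R)/h_j$.

Decompose the $j$-th side of $R$ into maximal dyadic intervals, and identify each interval $I$ with $I+(-1,0]$. At most two intervals of each length occur. Discard those shorter than $h_j/(8d^2)$. Their total length is at most $h_j/(2d^2)$, so this removes volume at most $\mu(R)/(2d)$ from $K$.

At most $8d^2+2$ of the remaining intervals meet the projection of $K$. Keep these, do the same for every $j$, and take all products. The total volume removed is at most $\mu(R)/2$. ∎
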